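# Wrapper pipelines: The exact expressiveness of K nested attributes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A delimiter wrapper extracts data from a page by searching for constant strings. Kushmerick defined six classes of such wrappers, compared their expressiveness, and proposed looking for further variants. We determine how far these classes reach when they are combined into *pipelines*, in which each wrapper reads a letter-by-letter recoding of the page and of the marks left by its predecessors. For every $K\ge2$, pipelines of nested (N-LR) wrappers with at most $K$ attributes compute exactly the labelings recognized by finite monoids whose nonabelian simple groups are involved in the symmetric group on $3K-1$ points. For the tabular classes the corresponding number is 4. The upper bound holds for all delimiter lengths and any number of stages. The matching lower bound comes from an explicit wrapper with self-overlapping delimiters. We also show that any fixed pipeline design built from tabular wrappers and nested wrappers with fewer than $K$ attributes mislabels almost every long page in a family handled by this wrapper, even if its delimiters are chosen after seeing the page and its label.

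*Keywords:* Information extraction; Wrapper induction; Expressiveness; Finite monoids; Combinatorics on words

## 1. Introduction

Wrapper induction works because the wrappers being learned are simple. Kushmerick [9] studied four *tabular* classes (LR, HLRT, OCLR and HOCLRT), which visit the attributes in a fixed cyclic order. He also studied two *nested* classes (N-LR and N-HLRT), in which the next attribute is chosen by whichever permitted left delimiter comes first. His Theorem 1 compares these classes by the labeled pages they handle. He observes that all six are finite-state devices, and ends by proposing further variants.

There are two natural ways to strengthen a wrapper class. One can add delimiters, as HLRT does to LR. One can also apply wrappers to the output of other wrappers, as STALKER does [12]. In this article we ask how much these two methods can achieve together.

For a concrete example, consider a site whose pages contain lines such as

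```
item='6" nail' note="it's blunt"
```

The task is to list the quoted values. A value opens at a quote character and closes at the next copy of the same character. Suppose that the site uses $q$ different quote characters. For $q\le3$, a pipeline of LR wrappers does the job. For $q=4$, no pipeline of tabular wrappers does, however many stages and delimiters it has. For $q\ge4$, a pipeline of nested wrappers with at most $K$ attributes exists exactly when $K\ge(q+2)/3$. Nesting is needed here although the output is a flat list.

These facts are instances of a general classification. We attach to each finite-state labeling a number called its *degree*. It is roughly the number of objects whose permutations one must follow in order to compute the labeling. Our results are as follows.

**I — UPPER BOUND.** We define *scan wrappers*, which search for constant strings under an arbitrary finite control. The degree of a pipeline is bounded by a count of states and delimiters in a single loop of a single stage, or by 4 if that is larger (Theorem 1).

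**II — EXPRESSIVENESS.** The bound is exact for all six classes.

**II-1 — RELATIVE EXPRESSIVENESS.** Pipelines compute exactly the following labelings (Theorem 2).

| Wrappers in the pipeline | Labelings computed |
|---|---|
| LR, HLRT, OCLR or HOCLRT, any number of attributes | degree 4 |
| N-LR or N-HLRT, at most $K\ge2$ attributes | degree at most $3K-1$ |

**II-2 — COVERAGE.** The nested hierarchy is strict. The least level that handles a site can be computed from a finite automaton for the site's labeled pages (Corollaries 1 and 2).

**III — SINGLE PAGES.** The separations hold on individual page/label pairs, which is the setting of [9]. Fix a pipeline design below level $K$, leaving its delimiters free. In an explicit family of pages handled by one $K$-attribute N-LR wrapper, the design can handle only an exponentially small fraction (Theorem 3).

Section 2 gives the model, including our reading of the pseudocode in [9]. Section 3 proves the upper bound, and Section 4 constructs a wrapper that meets it. Sections 5 and 6 establish II and III. We discuss related work in Section 7 and open questions in Section 8.

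## 2. Wrappers and pipelines

*Pages, labels and sites.* A label gives the position and attribute of each value on a page. We indicate a value of attribute $k$ by a mark $\mathrm{begin}_k$ on the character before it and a mark $\mathrm{end}_k$ on the character after it. A tabular or nested label thus becomes a string of sets of marks, as long as the page.

A *labeling* is a length-preserving function $f:A^*\to B^*$, where $A$ and $B$ are finite alphabets. A *site* is a set of page/label pairs $\langle P,L\rangle$, with at most one label per page. The labeling $f$ *handles* the site if $f(P)=L$ for all these pairs.

*Scan wrappers.* A scan wrapper has finitely many *states*, one of which is the start state, and finitely many *moves*. A move has a delimiter, a target state and possibly a mark. It is either a *peek* or a *skip*, and the delimiter of a skip is nonempty. Each state has an ordered list of moves. A move may appear on several lists.

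The wrapper advances a pointer through the text to the first position at which a delimiter on the current state's list starts. It takes that move, breaking ties by list order, and enters the target.

- A peek leaves the pointer at the start of the occurrence and puts its mark there.
- A skip moves the pointer past the occurrence and puts its mark on the last character of the occurrence.

The run ends when nothing more is found. A reserved character $\bot$, which occurs in no delimiter, returns the wrapper to its start state. The wrapper thus runs separately on the fragments between occurrences of $\bot$.

The *control graph* has an edge from each state to the target of each move on its list. We require every cycle to contain a skip. By a *component* we mean a strongly connected component of this graph.

The *width* of a component is the number of its states plus the number of skips that label an edge inside it. The width of a wrapper is the largest width of a component. A wrapper is *unbranched* if each state lists at most one move whose target lies in that state's component.

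*The six classes.* The N-LR wrapper $\langle\ell_1,r_1,\dots,\ell_K,r_K\rangle$ has states $O_0,\dots,O_{K-1}$ (outside a value) and $I_1,\dots,I_K$ (inside a value). It starts in $O_0$.

- The skip $\ell_k$ has mark $\mathrm{begin}_k$ and target $I_k$. It is listed at $O_j$ whenever $k\le j+1$.
- The peek $r_k$ has mark $\mathrm{end}_k$ and target $O_{\min(k,K-1)}$. It is the only move listed at $I_k$.

No state $O_K$ is needed, because the same attributes may follow $K-1$ and $K$. N-HLRT adds an initial state that searches for a head delimiter $h$, and a tail delimiter $t$ that leads to a halting state. For $K\ge2$, the one nontrivial component of either class has $2K-1$ states and $K$ skips. Its width is $3K-1$.

An LR wrapper is the single cycle $\ell_1,r_1,\dots,\ell_K,r_K$, so for $K=1$ it coincides with N-LR. The other tabular classes add peeks $h$ before the cycle, $t$ out of it, or $o$ and $c$ within it. All four are unbranched, and they stay so if more searches are inserted into the cycle.

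These definitions fix three conventions. First, "occurs first" means "starts first". Second, a right delimiter is not consumed, as the example with $r_1=\ell_2$ in [9, Section 3.4] requires. Third, a run that fails to find a delimiter keeps its marks. Treating such runs as errors would leave our negative results intact.

*Pipelines.* A *stage* consists of a direction, a substitution $\varphi$ that maps letters to strings, two strings $\mathit{pre}$ and $\mathit{suf}$, and a scan wrapper. On input $a_1\cdots a_N$, a forward stage runs its wrapper on the text
$$\mathit{pre}\;\varphi(a_1)\cdots\varphi(a_N)\;\mathit{suf}.$$
It then annotates each $a_i$ with the marks placed in $\varphi(a_i)$ and their offsets. A backward stage does the same with the input letters in reverse order. The annotated letters, in their original order, form the input of the next stage.

A *pipeline* is a finite sequence of stages followed by a letter-to-letter map. Substitutions may use $\bot$, so a stage can work inside fragments found earlier.

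A *pipeline class* $\mathcal P$ is obtained by fixing everything in a pipeline, including the alphabets, except the delimiters and the strings $\mathit{pre}$ and $\mathit{suf}$. Following [9], we write $\Pi(\mathcal P)$ for the set of pairs $\langle P,L\rangle$ that some member of $\mathcal P$ handles.

*Degree.* A morphism $\mu:A^*\to M$ to a finite monoid *recognizes* a labeling if the output at the letter $a$ of a page $uav$ depends only on $\mu(u)$, $a$ and $\mu(v)$. Such labelings are called *finite-state*.

A *subgroup* of $M$ is a subsemigroup that is a group. A group is *involved* in $M$ if it is a quotient of a subgroup. We write $\mathrm{Sym}(n)$ and $\mathrm{Alt}(n)$ for the symmetric and alternating groups.

The *degree* of $M$ is the least $n\ge4$ such that every nonabelian simple group involved in $M$ is involved in $\mathrm{Sym}(n)$. Degree 4 means that all subgroups are solvable. The degree of a labeling is the least degree of a monoid that recognizes it.

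We compose maps from left to right, and use two standard facts [15].

- **(F1)** If a finite semigroup maps onto a group, then one of its subgroups maps onto that group.
- **(F2)** If $H_0$ is normal in a finite group $H$, a simple group involved in $H$ is involved in $H_0$ or in $H/H_0$. In particular, a simple group involved in a finite direct product is involved in a factor.

## 3. An upper bound for all scan wrappers

An automaton for a wrapper needs more states as the delimiters get longer. We show that these extra states cannot raise the degree above the width.

### 3.1. The monoid of a wrapper

Fix a scan wrapper, and let $m\ge1$ bound its delimiter lengths. Its *cells* are its states and the pairs $(\kappa,i)$, where $\kappa$ is a skip with delimiter $x$ and $1\le i<|x|$. The cell $(\kappa,i)$ means that $i$ characters of $x$ have been passed. We identify $(\kappa,|x|)$ with the target of $\kappa$.

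A run can be carried out one character at a time. From $(\kappa,i)$ it goes to $(\kappa,i+1)$. From a state, it takes the first applicable move for as long as that move is a peek. It then either begins a skip $\kappa$ and goes to $(\kappa,1)$, or has no applicable move and stays where it is. On $\bot$, every cell goes to the start state. Each step depends only on the cell and the next $m$ characters.

Let $\delta(u\mid v)$ be the map on cells obtained by processing $u$ when the text continues with $v$. Let $[v]$ be the prefix of $v$ of length $\min(m,|v|)$. Then $\delta(u\mid v)$ depends on $v$ only through $[v]$, and
$$\delta(uu'\mid v)=\delta(u\mid u'v)\,\delta(u'\mid v).\tag{1}$$

Write $u\sim u'$ if $[u]=[u']$ and $\delta(u\mid v)=\delta(u'\mid v)$ for all $v$. By (1), this is a congruence of finite index. Let $\mu$ be the morphism onto the quotient monoid $M$. A forward stage that uses this wrapper is recognized by $u\mapsto\mu(\varphi(u))$. A backward stage is recognized in the opposite monoid, whose subgroups are isomorphic to those of $M$.

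Fix a nontrivial subgroup $H$ of $M$, and put $U=\mu^{-1}(H)$. A suitable power of a nonempty word in $U$ gives a word $e$ of length at least $m$ that maps to the identity of $H$. Put $z=[e]$. Every $u\in U$ satisfies $u\sim eu$, and so begins with $z$. For $u,u'\in U$, equation (1) and $u\sim ue$ now give
$$\delta(uu'\mid z)=\delta(u\mid z)\,\delta(u'\mid z),\qquad \delta(u\mid v)=\delta(u\mid z)\,\delta(e\mid v).$$
Hence $\mu(u)\mapsto\delta(u\mid z)$ is an injective morphism on $H$. It follows that $H$ acts faithfully by permutations on the image $\Omega$ of $\delta(e\mid z)$. No word of $U$ contains $\bot$, since such a word acts as a constant and would force $|\Omega|=1$.

Fix an orbit $\Delta\subseteq\Omega$ with at least two cells. A *thread* is a run that starts at a cell of $\Delta$ and processes a word of $U$, with the text continuing as $z$. Every thread can be extended so that it returns to its first cell, and any two cells of $\Delta$ are joined by a thread. There is therefore one component $\Gamma$ such that all threads use only states and edges of $\Gamma$.

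### 3.2. Unbranched wrappers

**Lemma 1.** *If the wrapper is unbranched, then $H$ induces a cyclic group on $\Delta$.*

**Proof.** The component $\Gamma$ is a single cycle. Deleting the moves that leave it changes no thread. List its cells in cyclic order as $c_0,\dots,c_{R-1}$, and extend the indices periodically to $\mathbb Z$.

The step at a given text position lifts to the map
$$D(i)=\begin{cases}i&\text{if $c_i$ is a state whose move does not apply,}\\ D(i+1)&\text{if $c_i$ is a state whose move is a peek that applies,}\\ i+1&\text{otherwise.}\end{cases}$$
This is well defined because the cycle contains a skip. We have $D(i+R)=D(i)+R$ and $D(i)\ge i$. The latter gives $D(i)\le D(i+1)$ in each of the three cases.

Compose these maps along a word $u\in U$. The result is nondecreasing, commutes with adding $R$, and induces a permutation of $\Delta$. It is therefore an increasing bijection of $\{i:c_i\in\Delta\}$. This set is ordered like $\mathbb Z$, so the bijection is a shift. Thus $u$ rotates $\Delta$. □

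### 3.3. Beyond unbranched wrappers

In general, many threads can be inside the same delimiter at different offsets. We find a point in the text where this cannot happen.

Recall that a word is *primitive* if it is not a proper power. A *border* is a nonempty proper prefix that is also a suffix. We use two classical results. If $uv\ne vu$, then $u^2v^2$ is primitive [11]. The lexicographically least cyclic shift of a primitive word has no border [10].

**Lemma 2.** *If $H$ is nonabelian, then $|\Delta|$ is at most the width of $\Gamma$.*

**Proof.** Choose $u,v\in U$ whose images do not commute. Then $y=u^2v^2$ is primitive and has length at least $4m$. Write $y=y_1y_2$ so that $\hat y=y_2y_1$ has no border.

Run a thread from each cell of $\Delta$ over the word
$$y^3=y_1\,\hat y\,\hat y\,y_2.$$
This word permutes $\Delta$, so the threads occupy distinct cells at every point. Consider the cut between the two copies of $\hat y$.

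Suppose that two threads are in cells $(\kappa,i)$ and $(\kappa,j)$ at the cut, with $i<j$. Let $x$ be the delimiter of $\kappa$. Both threads have processed at least $m$ characters, so both began this skip within the text. Thus one occurrence of $x$ starts $j$ characters before the cut, and another starts $i$ characters before it.

By the first occurrence, $x_{i+1}\cdots x_j$ stands immediately before the cut. By the second, the same word stands immediately after it. This is a border of $\hat y$, a contradiction.

At the cut, therefore, each state of $\Gamma$ and each skip of $\Gamma$ holds at most one thread. □

### 3.4. Composition

The next lemma is the usual block product argument [15,17].

**Lemma 3.** *The composition of two labelings of degree at most $w$ has degree at most $w$.*

**Proof.** Let $f$ be followed by $f'$, and let them be recognized by morphisms $\mu$ and $\mu'$ to monoids $M$ and $M'$ of degree at most $w$. We may take $\mu$ to be onto. For $s,t\in M$, let $f_{s,t}(u)$ be the output of $f$ on a factor $u$ whose left and right contexts map to $s$ and $t$.

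Put $F_u(s,t)=\mu'(f_{s,t}(u))$. The pairs $(\mu(u),F_u)$ form a finite monoid under
$$(x,F)(x',F')=\bigl(xx',\ (s,t)\mapsto F(s,x't)\,F'(sx,t)\bigr),$$
and $u\mapsto(\mu(u),F_u)$ recognizes the composition.

Let $G$ be a subgroup of this monoid, with identity $(e,F_0)$. The first coordinate maps $G$ onto a subgroup of $M$. On the kernel, the map
$$(e,F)\mapsto\bigl(F(se,et)\bigr)_{s,t\in M}$$
is a morphism into a direct power of $M'$. It is injective, because $(e,F)=(e,F_0)(e,F)(e,F_0)$ gives
$$F(s,t)=F_0(s,et)\,F(se,et)\,F_0(se,t).$$
By (F2), every simple group involved in $G$ is involved in $M$ or in $M'$. □

**Theorem 1.** *Let $w\ge4$. If every wrapper in a pipeline is unbranched or has width at most $w$, then the pipeline computes a labeling of degree at most $w$.*

**Proof.** By Lemma 3, it suffices to treat one stage. Suppose that a nonabelian simple group is a quotient of a subgroup $H$ of the wrapper's monoid. Then $H$ is nonabelian, and it embeds in the product of the groups that it induces on its orbits. By (F2), the simple group is involved in one of these. Lemma 1 excludes this for an unbranched wrapper. Otherwise, Lemma 2 shows that the simple group is involved in $\mathrm{Sym}(w)$. □

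## 4. An N-LR wrapper that meets the bound

Fix $K\ge2$ and put $n=3K-1$. To meet the bound of Lemma 2 we need $n$ runs that never merge, occupying every state and every left delimiter of the main component at once. We arrange for each left delimiter to cover the text with overlapping copies of itself. The overlaps give the runs room to change places.

### 4.1. Delimiters and pages

The alphabet consists of $0$, $1$, $\#$ and $2K$ letters $\mathtt a_k,\mathtt b_k$. The *gate* is the word
$$g=\mathtt a_K\,\mathtt a_{K-1}\cdots\mathtt a_2\;\mathtt b_K\;\mathtt a_1\;\mathtt b_1\,\mathtt b_2\cdots\mathtt b_{K-1}.$$
For $K=2$ this is $\mathtt a_2\mathtt b_2\mathtt a_1\mathtt b_1$. For a bit string $t=t_1\cdots t_s$, put
$$T(t)=g\,t_1\,g\,t_2\cdots g\,t_s.$$

The N-LR wrapper $W_K$ has the following delimiters.

- $\ell_K$ and $r_K$ are the suffixes of $T(010)\,g$ that start at the first $\mathtt a_K$ and the first $\mathtt b_K$, respectively.
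- For $k<K$, $\ell_k$ and $r_k$ are the suffixes of $T(0100101)\,g$ that start at the first $\mathtt a_k$ and the first $\mathtt b_k$, respectively.

The delimiters begin with distinct letters, so there are no ties.

Pages are built from two *blocks*, each divided into *pieces*:
$$X=010\cdot01,\qquad Y=010\cdot01\cdot01.$$
For a sequence of blocks $\omega\in\{X,Y\}^*$, define
$$P(\omega)=\underbrace{T(X)}_{\text{header}}\ \underbrace{T(\omega)}_{\text{body}}\ \underbrace{T(01)\,g\,\#r_1\#r_2\cdots\#r_K}_{\text{trailer}}.$$
The trailer completes the last delimiters of the body and closes any value that is still open.

We first locate the delimiters. In the bit string $X\omega01$, every 1 except the last is the second bit of a piece and is followed by 0. So $010$ occurs exactly at the starts of pieces.

The string $00$ occurs only as the third and fourth bits of a block, and every block is followed by $01$. So $0100101$ occurs exactly at the starts of blocks.

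Call a gate of the header or body a *$k$-gate* if $\ell_k$ starts in it. This happens exactly when $r_k$ starts in it. There are three kinds of gate.

- The first gate of a block is *major*. It is a $k$-gate for every $k$.
- The first gate of any other piece is *minor*. It is a $K$-gate only.
- No delimiter starts in the remaining gates.

An occurrence of $\ell_K$ that starts in gate $j$ ends at the end of gate $j+3$, and consecutive $K$-gates are 2 or 3 gates apart. For $k<K$, an occurrence of $\ell_k$ that starts in gate $j$ ends at the end of gate $j+7$, and consecutive $k$-gates are 5 or 7 gates apart. In both cases:

> $(*)$ An occurrence of $\ell_k$ covers all of the next $k$-gate and ends before the $k$-gate after that.

### 4.2. Phases

Just before a gate, we say that a run is in *phase*

- $O_j$, for $1\le j<K$, if it is in state $O_j$;
- $C_k$, if it is skipping the occurrence of $\ell_k$ that began in the latest $k$-gate;
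- $I_k$, if it is in state $I_k$ or is skipping an earlier occurrence of $\ell_k$.

There are $n$ phases.

**Lemma 4.** *A major gate permutes the phases by the $n$-cycle*
$$\gamma=(C_1\ I_1\ O_1\ C_2\ I_2\ O_2\ \cdots\ O_{K-1}\ C_K\ I_K).$$
*A minor gate permutes them by $\alpha=(O_{K-1}\ C_K\ I_K)$. Other gates leave them unchanged.*

**Proof.** By $(*)$, a run in phase $C_k$ keeps skipping through the next $k$-gate, and is then in phase $I_k$. Also by $(*)$, a run in phase $I_k$ is in state $I_k$ when it reaches the next $k$-gate. It stays in this phase until then, since $r_k$ starts nowhere in between. It remains to follow the runs that reach a major or minor gate in a state.

At a major gate, the delimiters start in the order
$$\ell_K,\dots,\ell_2,\ r_K,\ \ell_1,\ r_1,\dots,r_{K-1}.$$
The first of these that is listed at $O_j$ is $\ell_{j+1}$, so $O_j$ goes to $C_{j+1}$. A run in $I_K$ takes $r_K$, enters $O_{K-1}$ and then takes $\ell_1$, so it goes to $C_1$. For $k<K$, a run in $I_k$ takes $r_k$. No left delimiter starts later in the gate, so it leaves in $O_k$.

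At a minor gate, only $\ell_K$ and then $r_K$ start. The former is listed only at $O_{K-1}$, which goes to $C_K$. The latter takes $I_K$ to $O_{K-1}$. □

Define a morphism $\pi:\{X,Y\}^*\to\mathrm{Sym}(n)$ by
$$\pi(X)=\gamma\alpha,\qquad\pi(Y)=\gamma\alpha^2.$$
By Lemma 4, a stretch $T(\omega)$ of the body permutes the phases by $\pi(\omega)$. The actual run of $W_K$ takes $\ell_1$ in the first gate of the header, and enters the body in phase $C_1$.

**Lemma 5.**

(a) *Every element of $\mathrm{Alt}(n)$ equals $\pi(\omega)$ for some $\omega$ with at least three blocks.*

(b) *The end marks in a stretch $T(\omega)$ of the body depend only on $\omega$ and the phase $\theta$ in which the run enters it. Call them $E(\omega,\theta)$. No end mark belongs to $E(\omega,\theta)$ for two different $\theta$.*

(c) *If $\omega$ has at least three blocks, then $E(\omega,\theta)$ is nonempty. Hence $\omega$ and $E(\omega,\theta)$ determine $\theta$.*

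**Proof.** (a) The image of $\pi$ is a submonoid of a finite group, and so is a group. It contains $\alpha=\pi(X)^{-1}\pi(Y)$, and therefore $\gamma$. The conjugates of $\alpha$ by powers of $\gamma$ are the 3-cycles on consecutive points of $\gamma$. These generate $\mathrm{Alt}(n)$. A sequence can be lengthened by appending a power of $X$ that acts trivially.

(b) The mark $\mathrm{end}_k$ is placed on the letter $\mathtt b_k$ of a $k$-gate exactly when the run reaches that gate in phase $I_k$. The preceding gates act by permutations, so this happens for exactly one $\theta$.

(c) A major gate takes each $O$-phase to a $C$-phase and each $C$-phase to an $I$-phase. From an $I$-phase it produces an end mark. A minor gate either does the same or leaves the phase unchanged. So an end mark appears no later than the third major gate. □

## 5. Expressiveness

### 5.1. Relative expressiveness

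We use the Krohn–Rhodes theorem [8] in the following form. Let $\mu:A^*\to M$ be a morphism to a finite monoid. Then there are deterministic automata $\mathcal A_1,\dots,\mathcal A_r$ with three properties.

1. The input of $\mathcal A_i$ is the current letter together with the current states of $\mathcal A_1,\dots,\mathcal A_{i-1}$.
2. The joint state after reading $u$ determines $\mu(u)$.
3. Each $\mathcal A_i$ is a *flip-flop* or a *group automaton*. A flip-flop has two states, and each input keeps the state or sets it to a constant. The states of a group automaton form a simple group involved in $M$, and its inputs act by right multiplication.

**Theorem 2.**

(a) *For $K\ge2$, pipelines of N-LR wrappers with at most $K$ attributes compute exactly the labelings of degree at most $3K-1$. The same holds for N-HLRT.*

(b) *Pipelines over any one of LR, HLRT, OCLR and HOCLRT compute exactly the labelings of degree 4. One attribute per wrapper suffices.*

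**Proof.** Theorem 1 gives the upper bounds.

For the converse it suffices to treat N-LR and LR. The other classes imitate these by taking $h$ and $c$ empty, $o=\ell_1$, and $t$ a new character appended to $\mathit{suf}$.

Let $f$ be recognized by $\mu:A^*\to M$, where $M$ satisfies the stated bound. It suffices to annotate the letter $a$ of each page $uav$ with data that determine $\mu(u)$ and $\mu(v)$. We treat $\mu(u)$. Backward stages and the opposite monoid give $\mu(v)$ in the same way.

Take the automata $\mathcal A_i$ in order. We annotate each position with data that determine the state of $\mathcal A_i$ just before that position. When we come to $\mathcal A_i$, its input at each position is a function of the existing annotation.

*Flip-flops and cyclic groups.* Let the states be the residues modulo $p$, with $p=2$ for a flip-flop. Use the one-attribute wrapper with $\ell_1=0^p$ and $r_1=0$, which belongs to both LR and N-LR. In each maximal sequence of zeros, it puts begin marks on zeros number $p,2p,\dots$.

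Substitute $0^{p+j}$ for an input that adds $j$, and $0^p\,1\,0^j$ for an input that sets the state to $j$. Let $\mathit{pre}=0^{j_0}$, where $j_0$ is the start state. The state before a letter is then the number of zeros immediately preceding its image, modulo $p$. The first $p$ characters of the image contain exactly one begin mark, and its offset reveals this number.

*Nonabelian simple groups.* This case arises only in (a). Let $n=3K-1$. By (F2), the group is a quotient of a subgroup of $\mathrm{Alt}(n)$. Lift the action of each input $a$ to an element $\sigma_a$ of that subgroup. By Lemma 5(a), choose $\omega_a$ with at least three blocks and $\pi(\omega_a)=\sigma_a$.

We use one stage for each phase $\theta$. Its wrapper is $W_K$, its substitution is $a\mapsto T(\omega_a)$, and its $\mathit{suf}$ is the trailer. Its $\mathit{pre}$ is $T(X\omega)$, where $\pi(\omega)$ sends $C_1$ to $\theta$.

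By Lemma 5(c), the annotation at a position determines the image of $\theta$ under the product of the preceding $\sigma_a$. The $n$ stages together determine this product, and hence the state of the group automaton. □

The construction applies to other classes too. Missing attributes were a common cause of failure in the survey of [9]. An obvious remedy is to let any attribute follow any other, by merging all the states $O_j$ into one state $O$. The width is then $2K+1$, and for $K\ge2$ this is again exact.

To see this, use the gate $\mathtt a_K\mathtt b_K\mathtt a_1\mathtt b_1\cdots\mathtt a_{K-1}\mathtt b_{K-1}$. The proof of Lemma 4 gives
$$\gamma=(O\ C_K\ I_K\ C_1\ I_1\cdots C_{K-1}\ I_{K-1}),\qquad\alpha=(O\ C_K\ I_K).$$
The run now enters the body in phase $I_K$, and the rest of the argument is unchanged. For $K\ge3$, lifting the restriction on attribute order therefore lowers the attainable degree from $3K-1$ to $2K+1$.

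### 5.2. Coverage

To show that a particular site cannot be handled, we need words that act differently but that a monoid of low degree cannot tell apart. Apart from the condition on lengths, the next lemma is a case of [5, Proposition 2.4].

**Lemma 6.** *Let $n\ge5$. Let $\pi:A^*\to\mathrm{Sym}(n)$ be a morphism whose image contains $\mathrm{Alt}(n)$, and let $\mu:A^*\to M$ be a morphism to a monoid of degree less than $n$. Then there are words $u_\sigma$, for $\sigma\in\mathrm{Alt}(n)$, with $\pi(u_\sigma)=\sigma$, with a common image under $\mu$, and with a common length $\lambda\ge3$.*

**Proof.** The group $\mathrm{Alt}(n)$ is larger than $\mathrm{Sym}(n-1)$, so it is not involved in $M$.

Consider the semigroup of pairs $(\mu(w),\pi(w))$ with $w$ nonempty and $\pi(w)\in\mathrm{Alt}(n)$. By (F1), it has a subgroup $H$ whose second coordinates fill $\mathrm{Alt}(n)$. Let $H_0$ be the kernel of the first projection on $H$.

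The second coordinates of $H_0$ form a normal subgroup of $\mathrm{Alt}(n)$. If this were trivial, $\mathrm{Alt}(n)$ would be a quotient of $H/H_0$, which embeds in $M$. So it is all of $\mathrm{Alt}(n)$. We obtain nonempty words $v_\sigma$ with $\pi(v_\sigma)=\sigma$, all mapped by $\mu$ to one idempotent $e$.

The words $v_\sigma v_\tau v_{\sigma^{-1}}v_{\tau^{-1}}$ and $v_\sigma v_{\sigma^{-1}}v_\tau v_{\tau^{-1}}$ have equal length. The first acts as a commutator and the second acts trivially. Every $\sigma\in\mathrm{Alt}(n)$ is a nonempty product of commutators. So there are words $w_\sigma$ and $w'_\sigma$ of equal length, both mapped by $\mu$ to $e$, with $\pi(w_\sigma)=\sigma$ and $\pi(w'_\sigma)=1$.

Concatenate all the $w'_\tau$ in a fixed order. Let $u_\sigma$ be the result of replacing the factor $w'_\sigma$ by $w_\sigma$. □

We return to the example of Section 1. The pages of the site $\mathcal Q_q$ are the strings over $q$ quote characters and some ordinary characters in which every opened value is closed. The label puts $\mathrm{begin}_1$ on the opening quotes and $\mathrm{end}_1$ on the closing quotes.

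**Corollary 1.** *A pipeline of tabular wrappers handles $\mathcal Q_q$ if and only if $q\le3$. For $K\ge2$, a pipeline of nested wrappers with at most $K$ attributes handles $\mathcal Q_q$ if and only if $q\le3K-2$. No family of scan wrappers of bounded width yields pipelines for all the $\mathcal Q_q$.*

**Proof.** Use state 0 for "outside a value" and state $i$ for "inside a value opened by quote $i$". Quote $i$ acts as the transposition $(0\ i)$, and ordinary characters act trivially. This gives a morphism $\pi$ onto $\mathrm{Sym}(q+1)$ that recognizes a labeling handling the site.

Let $q\ge4$, and consider a labeling of degree less than $q+1$. Take the words of Lemma 6, and let $a$ be a quote character. Each string $u_\sigma\,aa\,u_{\sigma^{-1}}$ is a page of the site. The labeling gives the same output on the first displayed $a$ for every $\sigma$. But this character opens a value exactly when $\sigma$ fixes 0.

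The least degree of a labeling that handles $\mathcal Q_q$ is thus $\max(4,q+1)$. Now apply Theorems 1 and 2. □

Call a site *regular* if its labeled pages, read as strings of character/mark-set pairs, form a regular language.

**Corollary 2.** *Every regular site is handled by some pipeline of N-LR wrappers. From an automaton for the site, one can compute the least $K$ for which wrappers with at most $K$ attributes suffice. One can also decide whether tabular wrappers suffice.*

**Proof.** For each output letter $\beta$, let $S_\beta$ consist of the words $u\bar av$ such that $uav$ is a page whose label has $\beta$ at $a$. Here $\bar a$ is a new copy of $a$. These languages are regular and pairwise disjoint. We claim that a labeling of degree at most $n$ handles the site exactly when every two of them are separated by a language recognized by a monoid of degree at most $n$.

Suppose that $M$ recognizes such a labeling. The separators are then recognized by the monoid $M\cup(M\times A\times M)\cup\{0\}$, whose three parts represent words with no barred letter, one, and more than one. Its nontrivial subgroups lie in $M$.

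Conversely, let $\mu$ be the product of the separating morphisms. Its monoid has degree at most $n$ by (F2). On pages of the site, $\mu(u)\mu(\bar a)\mu(v)$ determines $\beta$. This proves the claim.

Van Gool and Steinberg [5] proved the following. Let $\mathbf H$ be a decidable class of finite groups that is closed under subgroups, quotients and finite products. Then it is decidable whether two regular languages are separated by a language recognized by a finite monoid with all subgroups in $\mathbf H$.

The groups of degree at most $n$ form such a class. We test $n=4,5,\dots$ in turn. The search ends because each $S_\beta$ is regular and is itself a separator. Theorem 2 converts the least $n$ into the required answers. □

## 6. Single pages

So far, one pipeline has had to handle infinitely many pages. The sets $\Pi(\cdot)$ ask for much less. The delimiters may be chosen for one page, and may be long enough to memorize parts of it. The separation survives this freedom.

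**Theorem 3.** *Let $K\ge2$ and $n=3K-1$. Let $\mathcal P$ be a pipeline class in which every wrapper is unbranched or has width less than $n$. Let $P=P(\omega)$, with $\omega$ uniform in $\{X,Y\}^N$.*

(a) *Fix a pipeline in $\mathcal P$. Let $Z$ count the end marks that it places on $P$, and let $Z'$ count those of them that $W_K$ also places. Then $\mathbb E Z'\le\mathbb E Z/n+O(1)$, where the constant depends on $K$ and the pipeline but not on $N$.*

(b) *There are $C,\eta>0$, depending only on $K$ and $\mathcal P$, such that*
$$\Pr\bigl[\langle P,W_K(P)\rangle\in\Pi(\mathcal P)\bigr]\le Ce^{-\eta N}.$$

By Lemma 5(c), $W_K$ extracts at least $\lfloor N/3\rfloor$ values. Part (a) thus says that a fixed pipeline which recovers a constant fraction of them has precision at most $1/n+o(1)$, measured as a ratio of expectations. For tabular pipelines on the pages of $W_2$, this is 20%.

### 6.1. Fixed delimiters

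Let $f$ be a labeling recognized by a morphism $\mu$ to a monoid of degree less than $n$. Apply Lemma 6 to $\pi$ and to $\omega\mapsto\mu(T(\omega))$. Cut a random block sequence into *chunks* of $\lambda$ blocks, and call a chunk *special* if it is one of the $u_\sigma$. Chunks are special independently, with some probability $\rho>0$.

Two properties will be used. First, replacing a special chunk by another does not change the output of $f$ outside that chunk. Second, a uniformly random special chunk sends any given phase to a uniformly random phase, since $\mathrm{Alt}(n)$ is transitive.

**Proof of Theorem 3(a).** By Theorem 1, the pipeline computes such an $f$. Fix a block index $j$. Except with probability $(1-\rho)^{\lfloor(j-1)/\lambda\rfloor}$, some chunk lying wholly before block $j$ is special.

Condition on the position of the first special chunk and on all blocks outside it. The output of $f$ in block $j$ is then fixed, while the phase on entering block $j$ is uniform. By Lemma 5(b), each end mark in this output is correct with probability at most $1/n$.

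Now sum over $j$. The exceptional probabilities have a bounded sum. Each block, the header and the trailer can hold only a bounded number of marks. □

Say that $f$ *fits* a block sequence $\omega$ if the end marks of $f(T(\omega))$ equal $E(\omega,\theta)$ for some phase $\theta$.

**Lemma 7.** *If $f$ has degree less than $n$, the probability that it fits a random sequence of $\Lambda$ blocks tends to 0 as $\Lambda\to\infty$.*

**Proof.** Consider the odd-numbered chunks that are followed by a full chunk. Condition on which of them are special, and on all blocks outside these special chunks. Let $S$ be their number.

The output of $f$ on the chunk after each of them is now fixed. By Lemma 5(c), it is correct for at most one entering phase. Fix $\theta$, and reveal the $S$ special chunks from left to right. Each produces the required phase with conditional probability at most $1/n$.

Summing over $\theta$, the probability of fitting is at most
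$$n\,\mathbb E\,n^{-S}=n\,(1-\rho+\rho/n)^{\lfloor\Lambda/(2\lambda)\rfloor}.\qquad\square$$

### 6.2. Delimiters chosen for the page

The idea is that on most short windows of a page, a long delimiter either plays no part or behaves like a short one. There are only finitely many pipelines with short delimiters, and Lemma 7 applies to each.

An *$s$-variant* of $\mathcal P$ is obtained by changing every stage as follows. Delete any set of moves, and give the others delimiters of length at most $s$. Make $\mathit{pre}$ empty, and let $\mathit{suf}$ have length at most $s$. Let the run begin in any one cell.

There are finitely many $s$-variants. Each has degree less than $n$. Indeed, deleting moves does not increase width or make an unbranched wrapper branched, and the initial cell played no part in Section 3.

Call a block sequence *$s$-hard* if no $s$-variant fits it. By Lemma 7, there is a length $\Lambda(s)$ at which a random sequence is $s$-hard with probability at least $1/2$.

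We also need the theorem of Fine and Wilf [10]: a word of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$.

**Proof of Theorem 3(b).** Let $d\ge1$ bound the total number of moves in the stages of $\mathcal P$. Let $c\ge1$ bound the lengths of the strings $\varphi(a)$.

*Step 1: choosing a scale.* Put $s_0=1$. For $0\le i\le2d$, define
$$\Lambda_i=\Lambda(s_i),\qquad s_{i+1}=2s_i+224\,d\,c\,(2K+1)\,\Lambda_i.$$
For each $i$, cut the body into $\lfloor N/\Lambda_i\rfloor$ *windows* of $\Lambda_i$ blocks, ignoring any remainder. By Hoeffding's inequality, except with probability exponentially small in $N$, at least a third of the windows at each scale $i$ are $s_i$-hard.

Take a page with this property, with $N$ large in terms of $K$ and $\mathcal P$. Take any pipeline in $\mathcal P$. We show that it mislabels the page.

The lengths and least periods of its nonempty delimiters are at most $2d$ numbers. So one of the $2d+1$ open intervals $(s_i,s_{i+1})$ contains none of them. Fix this $i$, and write $s=s_i$ and $s'=s_{i+1}$. Each delimiter is either *short*, of length at most $s$, or *long*, of length at least $s'$.

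*Step 2: finding a window.* For each move with a long delimiter $x$, of least period $p$, we flag some positions in the text of its stage.

- If $p\ge s'$, flag the start of every occurrence of $x$.
- If $p\le s$, divide the starts of occurrences into maximal arithmetic progressions of difference $p$. Flag the first and last term of each.
- If the move is a skip, also flag the first and last character of each occurrence that the run skips by this move.

In the first case, the flagged positions are at least $s'$ apart.

In the second case, suppose that two occurrences start at distance $p'\le|x|-p$. Then $p'$ is a period of $x$, so $p$ divides $p'$ by Fine and Wilf. The occurrences overlap in at least $p$ characters, so the text that they span has period $p$. They therefore belong to the same progression. Hence starts in different progressions are more than $s'-s\ge s'/2$ apart.

In the third case, the skipped occurrences are disjoint and long.

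Each move therefore flags at most four of any $s'/2$ consecutive positions. The image of the body in any stage has length at most $7(2K+1)cN$. So the total number of flagged positions in these images is at most
$$4d\left(\frac{14(2K+1)cN}{s'}+1\right)\le\frac{N}{4\Lambda_i}+4d.$$
For large $N$ this is less than $\frac13\lfloor N/\Lambda_i\rfloor$. Thus some $s$-hard window has no flagged position in its image in any stage.

*Step 3: removing the long delimiters.* Fix a stage, and let $J$ be the interval of its text that is the image of this window. We build a stage of an $s$-variant that places the same marks on $J$.

If $J$ is empty, or lies inside a long occurrence that the run skips, then no marks are placed on it. In this case we delete all moves.

Otherwise $J$ meets no skipped long occurrence, because it contains no endpoint of one. So the run enters $J$ in a state or in a cell of a short skip, and takes no long skip in $J$. Delete the long skips. Delete also the long peeks whose delimiters start nowhere in $J$.

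Consider a remaining long peek, with delimiter $x$ and least period $p$. Since $J$ contains no flagged position, we have $p\le s$, and $J$ lies strictly between the first and last terms of one progression. The text spanned by the occurrences in this progression has period $p$.

The prefix of $x$ of length $p$ is primitive, so within this span it starts only at positions congruent modulo $p$ to the terms of the progression. In $J$ it therefore starts exactly where $x$ does. The effect of a peek depends only on where its delimiter starts, so we may replace $x$ by this prefix.

Finally, begin the run in the cell in which the original run enters $J$. Let $\mathit{suf}$ be the $s$ characters after $J$, or all that remain if there are fewer. The new stage takes the same steps on $J$ as the old one.

By induction over the stages, the pipeline's output on the window equals the output of an $s$-variant applied to the window alone. The window is $s$-hard, so these end marks are wrong for every entering phase. In particular, they differ from those of $W_K$. Small values of $N$ are absorbed into the constant $C$. □

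## 7. Related work

*Expressiveness of wrappers.* The closest earlier result is Theorem 1 of [9]. It compares single wrappers from six fixed classes by means of individual examples. It does not address added delimiters or composition.

STALKER [12] follows sequences of landmarks and applies its rules inside previously extracted fragments. A fixed sequence of constant landmarks, iterated over a list, is an unbranched scan wrapper, so our negative results cover that part of its language. We make no claim about its disjunctions and wildcards, or about the token classes used by SOFTMEALY [7].

Exact characterizations are known for much richer languages. Gottlob and Koch [6] show that a tree-based wrapping language captures monadic second-order logic. Fagin et al. [4] relate regular expressions with capture variables, automata and relational operators. In these languages, arbitrary finite-state tests are available from the outset. Our results concern the range between constant delimiters and that level.

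*Groups and finite sets of words.* Schützenberger [16] showed that, apart from a cyclic case, the groups in the syntactic monoid of a finitely generated submonoid of a free monoid are bounded in terms of the number of generators. Perrin and Rindone [14] proved that, for a prefix code with $k$ words, the non-special groups have permutation degree at most $k-1$. The idea of counting parses at a cut with no short local repetition comes from this line of work and the related critical factorization theorem [10]. Lemma 2 adapts it.

Those theorems do not apply directly to wrappers, which pass over arbitrary text between delimiters and have several control states. Berstel et al. [2] use Sturmian words to realize permutation groups by small bifix codes. The bit patterns in Section 4 are prefixes of the Fibonacci word, and they cover our bit strings in the sense of quasiperiodicity [1]. To our knowledge, the gate construction, the exact value $3K-1$ and Theorem 3 are new.

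*Algebraic methods.* Lemma 1 is a form of the known fact that groups of orientation-preserving maps on a cycle are cyclic [3]. Monoids of degree 4 are those associated with first-order logic with modular counting [17]. It is a standard method to identify the groups available in one layer of a system and then apply the Krohn–Rhodes theory; see [13] for a recent application to recurrent language models. The decision procedure behind Corollary 2 is that of [5].

## 8. Discussion and future work

We have determined what each of Kushmerick's six classes can express under composition. The differences among the four tabular classes disappear, and further landmarks in the loop add nothing. The difference between tabular and nested wrappers remains, and every additional nested attribute increases expressiveness. Delimiter wrappers are finite-state, but no family of scan wrappers of bounded width reaches all regular sites, even through pipelines.

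These results have limits. The pages of Section 4 are artificial, although the quoting example is not. The value $3K-1$ is proved for the conventions of Section 2. The pipelines of Theorem 2 can be large, and they use recoding between stages. The constants in Theorem 3(b) come from an iterated choice of scales and deteriorate very quickly with the size of the class.

Three questions remain open. The first is whether Theorem 3(b) already holds at page lengths polynomial in the size of the class, when the number of stages is fixed. The second is to find the exact degree when an arbitrary graph specifies which attribute may follow which. Theorem 1 gives an upper bound, and Section 5.1 settles three families of graphs. The third concerns learning. When every intermediate label is supplied, the stages of a pipeline can be learned one at a time. We do not know which pipelines can be learned efficiently from final labels alone.
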